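\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\tw}{\tilde w}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Rate and Limiting Variance of Debiased Ridge
Estimators of a Doubly Robust Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McGrath, Mukherjee, Mukherjee and Wang introduced six debiased ridge estimators
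of the Expected Conditional Covariance (ECC) for linear models whose dimension is
proportional to the sample size. They showed that the estimators are
$\sqrt n$-consistent for subgaussian covariates and have limiting variances for
Gaussian covariates. We derive both results, for all six estimators at once, from
one leave-one-out identity. The identity replaces the three main tools of the
original proof: a theorem on bilinear forms of resolvents, the central limit
theorem for linear spectral statistics, and integration over the orthogonal
group. From random matrix theory we quote only the quadratic equation for the
Stieltjes transform of the Marchenko--Pastur law. The rate needs only bounded
eighth moments, and the variance formula needs in addition only a Gaussian fourth
moment. The calculation also corrects the published two-split variance formulas.
\end{abstract}

\section{Introduction}

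Double machine learning estimates a functional at the parametric rate provided
that its nuisance functions are estimated well enough \cite{dml}. This proviso
fails when the number of covariates is comparable to the sample size and no
sparsity is assumed, since the nuisance functions then have no consistent
estimator \cite{cw}. One response is to avoid estimating them \cite{clm}. Another
is to fit them anyway and remove the resulting bias.

McGrath, Mukherjee, Mukherjee and Wang \cite{mmmw} carried out the second
program for the ECC, using ridge regression. They debiased an integral-based
(INT) estimator, a Newey--Robins (NR) estimator \cite{nr} and a doubly robust
(DR) estimator, each under two ways of splitting the sample. Their
Theorems~3.1--3.3 give $\sqrt n$-consistency. Their Theorem~3.4 gives the six
limiting variances, on which their comparison of tuning for inference with tuning
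for prediction rests.

Their proof, the only one we know of, reaches these two conclusions by different
routes. The rate comes from the resolvent estimates of Hachem, Loubaton, Najim
and Vallet \cite{hlnv}. The variance comes from fourth moments of Haar
distributed eigenvectors, and so needs Gaussian covariates. Both parts invoke the
Bai--Silverstein central limit theorem \cite{bs04}, and both go through the six
estimators one at a time. This paper shows that a single elementary second moment
calculation is enough.

\subsection{Our Contributions}

\begin{itemize}
\item We prove one lemma on the sample covariance matrix (Lemma~\ref{lem:key})
that does the work of all three tools. We write the error of the resolvent as an
average over observations, multiply by the error itself, and delete one
observation. Bounding the resulting expression gives the rate, and evaluating it
gives the variance. No martingale, concentration inequality, eigenvector or
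spectral limit theorem is used, and equal ridge penalties need no separate
argument.

\item We treat the six estimators as one family. One exact variance formula for
each way of splitting then serves for both theorems.

\item We obtain the results under weaker assumptions and with error rates. Some
formulas in \cite{mmmw} are wrong as printed. We prove the corrected statements
and list the differences in Section~\ref{sec:compare}.
\end{itemize}

The estimators, their bias corrections, and the strategy of conditioning on the
training data and then on the design are those of \cite{mmmw}. The content of
Lemma~\ref{lem:key} is also known in substance. Estimates for traces and bilinear
forms appear in \cite{bs04,hlnv}, and in \cite{sd} under fourth moments and with
derivatives of the resolvent included. The variance in the lemma is the one in
the eigenvector central limit theorems of \cite{bmp,blw}. We use none of these
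results. As for the method, deleting an observation from a resolvent is classical
\cite{sb95}. Testing a resolvent identity against a fluctuating statistic is an
idea found in \cite{kkp} and, in leave-one-out form for traces, in
\cite{shch,lytova}. Our identity \eqref{eq:loo} is also an approximate form of a
Stein coupling \cite{cr}. What we add is the short, self-contained route from this
identity to the theorems of \cite{mmmw}.

\section{Problem Setup}

We observe independent copies of $(X,A,Y)\in\R^p\times\R\times\R$, where
\[
A=X^\top\alpha_0+\epsilon,\qquad Y=X^\top\beta_0+\mu .
\]
The pair $(\epsilon,\mu)$ is independent of $X$ and is centered Gaussian, with
unit variances and correlation $\rho\in[-1,1]$. The ECC is
$\theta_0=\E[\cov(A,Y\mid X)]=\rho$. The coordinates of $X$ are i.i.d.\ with mean
$0$, variance $1$, fourth moment $3+\kappa$ and uniformly bounded eighth moment.
This covers uniformly subgaussian coordinates, and $\kappa=0$ for Gaussian ones.
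Put
\[
c=p/n,\qquad u=\|\alpha_0\|^2,\qquad v=\|\beta_0\|^2,\qquad
\varrho=\alpha_0^\top\beta_0 .
\]
We assume that $u$ and $v$ are bounded and that $c$ stays in a compact subset of
$(0,\infty)$. The penalties $\lambda_1,\lambda_2>0$ are fixed and may be equal.
Constants $C$ and $O(\cdot)$ depend only on the penalties and the assumed bounds.

\subsection{Estimation Strategies}

For a fold of $n$ observations with design matrix $\bX$ and response vectors
$\mathbf a,\mathbf y$, let $\hS=\bX^\top\bX/n$. The ridge estimators are
\[
\hat\alpha=(\hS+\lambda_1I)^{-1}\bX^\top\mathbf a/n,\qquad
\hat\beta=(\hS+\lambda_2I)^{-1}\bX^\top\mathbf y/n .
\]
Let $\mathcal D$ be an independent evaluation fold of size $n$. For
$s,t\in\{0,1\}$ and deterministic numbers $h,N$ with $h$ and $1/N$ bounded, define
\begin{equation}\label{eq:family}
\hat\theta=\frac1N\Big[\frac1n\sum_{i\in\mathcal D}
(A_i-sX_i^\top\hat\alpha)(Y_i-tX_i^\top\hat\beta)
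-h\,\hat\alpha^\top\hat\beta\Big],\qquad k=st-h .
\end{equation}
The INT, NR and DR estimators have $(s,t)=(0,0)$, $(1,0)$ and $(1,1)$,
respectively.

\subsection{Sample Splitting}

With \emph{three splits}, $\hat\alpha$ and $\hat\beta$ are computed on two
independent folds. With \emph{two splits}, they are computed on the same fold.
As in \cite{mmmw}, every fold has size $n$.

\section{Main results}

Let $F$ be the Marchenko--Pastur law with ratio $c$, including its atom at zero
when $c>1$. Write $\av f=\int f\,dF$ and $\sigma(f)=(\av{f^2}-\av f^2)/c$. For
$j=1,2$ put
\[
r_j(x)=\frac{x}{x+\lambda_j},\qquad m_j=\av{r_j},\qquad
d_j=\av{\frac{x}{(x+\lambda_j)^2}} .
\]

\subsection{Bias Correction}

The way of splitting affects the bias through two constants:
\[
(g_1,g_2)=
\begin{cases}
(m_1m_2,\ 0)&\text{for three splits},\\[3pt]
\Big(\av{r_1r_2},\ c\av{\frac{x}{(x+\lambda_1)(x+\lambda_2)}}\Big)
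&\text{for two splits}.
\end{cases}
\]
Set $g_0=1-sm_1-tm_2+stg_1$. We will see that every estimator of the form
\eqref{eq:family} satisfies
\begin{equation}\label{eq:bias}
N\,\E\hat\theta=\theta_0(1+kg_2)+\varrho\,(g_0-hg_1)+O(n^{-3/4}).
\end{equation}
Since $g_1>0$, the bias is removed by the choice
\begin{equation}\label{eq:choice}
h=g_0/g_1,\qquad N=1+kg_2 .
\end{equation}
This gives the six debiased estimators of \cite{mmmw}. For fixed $c$, our
requirement that $1/N$ be bounded says only that $N\ne0$, that is, that the
estimator is defined.

\begin{theorem}[cf.\ {\cite[Theorems 3.1--3.3]{mmmw}}]\label{thm:rate}
With the choice \eqref{eq:choice} and either way of splitting,
$\E\hat\theta-\theta_0=O(n^{-3/4})$ and $\var(\hat\theta)=O(n^{-1})$. In
particular, $\sqrt n(\hat\theta-\theta_0)=O_p(1)$.
\end{theorem}

\subsection{Limiting Variance}

The evaluation fold contributes to the variance through
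\[
L_1=u\av{(1-sr_1)^2}+scd_1,\qquad L_2=v\av{(1-tr_2)^2}+tcd_2,\qquad
L_{12}=\varrho g_0+st\rho g_2 .
\]
The training data contribute a term $W$. For three splits, put
$\gamma_1=u\sigma(r_1)+d_1$, $\gamma_2=v\sigma(r_2)+d_2$ and
\begin{equation}\label{eq:W3}
W=(km_2-s)^2\{v\gamma_1+\varrho^2\sigma(r_1)\}
+(km_1-t)^2\{u\gamma_2+\varrho^2\sigma(r_2)\}+ck^2\gamma_1\gamma_2 .
\end{equation}
For two splits, put
\[
f_0=1-sr_1-tr_2+kr_1r_2,\quad f_1=\frac{kr_2-s}{x+\lambda_1},\quad
f_2=\frac{kr_1-t}{x+\lambda_2},\quad f_3=\frac{k}{(x+\lambda_1)(x+\lambda_2)},
\]
and
\begin{equation}\label{eq:W2}
W=(uv+\varrho^2)\sigma(f_0)+\av{x\,(vf_1^2+uf_2^2+2\rho\varrho f_1f_2)}
+c(1+\rho^2)\av{x^2f_3^2}.
\end{equation}

\begin{theorem}[cf.\ {\cite[Theorem 3.4]{mmmw}}]\label{thm:var}
Suppose that $\kappa=0$. Then every estimator of the form \eqref{eq:family}
satisfies
\[
n\var(\hat\theta)=V+O(n^{-1/4}),\qquad
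V=\frac{(1+L_1)(1+L_2)+(\rho+L_{12})^2+W}{N^2}.
\]
In particular, if $(c,u,v,\varrho)$ converges, then for each of the six debiased
estimators $n\var(\hat\theta)$ converges to the value of $V$ at the limit.
\end{theorem}

As in the setup of \cite{mmmw}, $c$ denotes the actual ratio $p/n$. The limiting
variance is unchanged if \eqref{eq:choice} is evaluated at the limit of $p/n$
instead, because Theorem~\ref{thm:var} allows general $h$ and $N$.

\subsection{The Common Lemma}

Let $\mathcal F$ be the real linear span of the constant $1$ and the functions
$(x+\lambda_j)^{-i}$ with $j=1,2$ and $1\le i\le4$. By partial fractions, it
contains every function to which we apply the next lemma.

\begin{lemma}\label{lem:key}
The following hold uniformly over $f$ in a bounded subset of $\mathcal F$ and
over deterministic $w,\tw\in\R^p$ of bounded norm.
\begin{enumerate}
\item[(a)] $\Lt{p^{-1}\tr f(\hS)-\av f}=O(n^{-3/4})$.
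\item[(b)] $\E[w^\top f(\hS)\tw]=\av f w^\top\tw+O(n^{-3/4})$ and
$\var(w^\top f(\hS)\tw)=O(n^{-1})$.
\item[(c)] If $\kappa=0$, then
$n\var(w^\top f(\hS)\tw)=\{\|w\|^2\|\tw\|^2+(w^\top\tw)^2\}\,\sigma(f)+O(n^{-1/4})$.
\end{enumerate}
\end{lemma}

All three parts come from one identity. Let $\chi_1,\dots,\chi_n$ be functions of
the rows $X_1,\dots,X_n$ of $\bX$ such that permuting the rows permutes the
$\chi_i$ in the same way. Let $\Phi$ be a symmetric function of the rows, let
$\Phi'$ not depend on $X_1$, and let $\E'$ denote integration over $X_1$ alone.
Then
\begin{equation}\label{eq:loo}
\E\Big[\Phi\cdot\frac1n\sum_{i=1}^n\chi_i\Big]=\E[\Phi\chi_1]
=\E[(\Phi-\Phi')\chi_1]+\E[\Phi'\,\E'\chi_1].
\end{equation}
When $\Phi$ is an error term and the average is a multiple of the same error, the
left side is a second moment. The first term on the right is the effect of one
observation, which is $O(1/n)$ and can be computed. The second term will be
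negligible.

Appendices~\ref{app:rate} and~\ref{app:var} deduce the two theorems from
Lemma~\ref{lem:key}. Appendix~\ref{app:lemma} proves the lemma.

\section{Comparison with the Published Formulas}\label{sec:compare}

The variance formulas of \cite{mmmw} write $u^2,v^2$ for the squared norms that we
call $u,v$. Apart from this, the differences are as follows.

\paragraph{The two-split NR estimator.}
In \cite[(3.6)]{mmmw} the coefficient of $\hat\alpha^\top\hat\beta$ is
$g_2g_0/g_1$. By \eqref{eq:bias}, this leaves an asymptotic bias of
$\varrho g_0(1-g_2)/N$. The proof in \cite[Appendix~B.2]{mmmw} uses $g_0/g_1$, and
so do we.

\paragraph{The three-split variances.}
Expanding \eqref{eq:W3} recovers the expressions derived in
\cite[Appendix~D]{mmmw}, apart from slips in the indices of the final DR display.
In \cite[(3.12)]{mmmw}, the factor $g_1^{-2}$ should multiply all terms after
$\var(AY)$, as it does in that appendix.

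\paragraph{The two-split variances.}
Let $\Pi(x)=(x+\lambda_1)(x+\lambda_2)$. For the INT estimator, \eqref{eq:W2} reads
\[
g_1^2W=(uv+\varrho^2)\sigma(r_1r_2)+(u+v+2\rho\varrho)\av{x^3/\Pi^2}
+c(1+\rho^2)\av{x^2/\Pi^2}.
\]
In \cite[(3.11)]{mmmw} the middle term is $(u+v+2\varrho)\av{x^2/\Pi^2}$. That
cannot be right: replacing $Y$ by $-Y$ changes the signs of $\hat\theta$, $\rho$
and $\varrho$, but not the variance. The power $x^3$ already appears in
\cite[Appendix~A.2]{mmmw}. The published two-split NR and DR variances are built
on the INT calculation, and should also be replaced by Theorem~\ref{thm:var}.

\section{Conclusion}

The rate and the limiting variance of the debiased ECC estimators follow from the
same second moment identity. Gaussianity of the covariates matters only through
their fourth moment, which partly confirms the expectation in \cite{mmmw} that the
variance formulas extend to other designs. When $\kappa\neq0$, even $\var(AY)$
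has the extra term $\kappa\sum_j\alpha_{0,j}^2\beta_{0,j}^2$. We have not computed
the variance in that case, nor considered asymptotic normality.

\appendix

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We use one moment formula throughout. If $Z$ has independent coordinates with
mean $0$, variance $1$ and fourth moments $3+\kappa_j$, then expanding the product
gives
\begin{equation}\label{eq:quad}
\cov(Z^\top BZ,\,Z^\top\tilde BZ)=\tr(B\tilde B)+\tr(B\tilde B^\top)
+\sum_j\kappa_jB_{jj}\tilde B_{jj}.
\end{equation}
The matrices may be complex, with covariance taken to be bilinear.

Let $h,N$ be general for now. Put $\alpha_s=\alpha_0-s\hat\alpha$,
$\beta_t=\beta_0-t\hat\beta$ and
\[
Q=\alpha_s^\top\beta_t-h\hat\alpha^\top\hat\beta
=\varrho-s\hat\alpha^\top\beta_0-t\alpha_0^\top\hat\beta+k\hat\alpha^\top\hat\beta .
\]
Given the training data, the summands in \eqref{eq:family} are independent copies
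of $(X^\top\alpha_s+\epsilon)(X^\top\beta_t+\mu)$, with mean
$\rho+\alpha_s^\top\beta_t$. Write $\epsilon,\mu$ as linear combinations of two
independent standard normals and apply \eqref{eq:quad}. The variance of a summand
is then
\[
\Omega=(1+\|\alpha_s\|^2)(1+\|\beta_t\|^2)+(\rho+\alpha_s^\top\beta_t)^2
+\kappa\sum_j\alpha_{s,j}^2\beta_{t,j}^2 .
\]
Hence
\begin{equation}\label{eq:total}
N\,\E\hat\theta=\rho+\E Q,\qquad N^2\,n\var(\hat\theta)=\E\Omega+n\var(Q).
\end{equation}
The next two subsections show that
\begin{equation}\label{eq:Q}
\E Q=\varrho(g_0-hg_1)+k\rho g_2+O(n^{-3/4}),\qquad \var(Q)=O(n^{-1}).
\end{equation}
This also controls $\Omega$. Indeed, $Q=\alpha_s^\top\beta_t$ when $h=0$. If in
addition we use two splits with $Y=A$, $\lambda_2=\lambda_1$ and $t=s$, then
$Q=\|\alpha_s\|^2$. The same applies to $\|\beta_t\|^2$. So \eqref{eq:Q} gives
\begin{equation}\label{eq:L}
\Lt{\alpha_s^\top\beta_t-L_{12}}+\Lt{\,\|\alpha_s\|^2-L_1}
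+\Lt{\,\|\beta_t\|^2-L_2}=O(n^{-1/2}).
\end{equation}
The last sum in $\Omega$ is at most $\|\alpha_s\|^2\|\beta_t\|^2$, so
$\E\Omega=O(1)$ by Cauchy--Schwarz. Now \eqref{eq:total} and \eqref{eq:Q} yield
\eqref{eq:bias} and $\var(\hat\theta)=O(n^{-1})$. The choice \eqref{eq:choice}
gives the theorem.

\subsection{Proof of Three-Split}

We have
$\hat\alpha=r_1(\hS)\alpha_0+(\hS+\lambda_1I)^{-1}\bX^\top\beps/n$, where $\beps$
is the vector of errors. Let $C_1$ be $n$ times the covariance matrix of
$\hat\alpha$. Conditioning on $\bX$ gives, for every unit vector $w$,
\begin{equation}\label{eq:C}
\begin{aligned}
w^\top\E\hat\alpha&=\E[w^\top r_1(\hS)\alpha_0],\\
w^\top C_1w&=n\var(w^\top r_1(\hS)\alpha_0)+\E[w^\top\hS(\hS+\lambda_1I)^{-2}w].
\end{aligned}
\end{equation}
Lemma~\ref{lem:key}(b) is uniform in $w$, so
$\|\E\hat\alpha-m_1\alpha_0\|=O(n^{-3/4})$ and $\|C_1\|_{\rm op}=O(1)$. The
analogous bounds hold for $\hat\beta$ and its scaled covariance matrix $C_2$.
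Independence now gives the mean in \eqref{eq:Q}.

Put $U_1=\hat\alpha-\E\hat\alpha$, $U_2=\hat\beta-\E\hat\beta$,
$w_1=k\E\hat\beta-s\beta_0$ and $w_2=k\E\hat\alpha-t\alpha_0$. Then
$Q-\E Q=w_1^\top U_1+w_2^\top U_2+kU_1^\top U_2$. These three terms are
uncorrelated, because $U_1$ and $U_2$ are independent and centered. Thus
\begin{equation}\label{eq:var3}
n\var(Q)=w_1^\top C_1w_1+w_2^\top C_2w_2+\frac{k^2}{n}\tr(C_1C_2),
\end{equation}
which is $O(1)$. This proves \eqref{eq:Q} for three splits.

\subsection{Proof of Two-Split}

Both ridge estimators now use the same $\hS$. Substituting them into $Q$ gives
\[
Q=\alpha_0^\top f_0(\hS)\beta_0
+\frac{\beta_0^\top f_1(\hS)\bX^\top\beps+\alpha_0^\top f_2(\hS)\bX^\top\bmu}{n}
+\frac{\beps^\top\bX f_3(\hS)\bX^\top\bmu}{n^2}.
\]
Given $\bX$, the second term is odd in the errors and the third is even, so they
are uncorrelated. For a symmetric matrix $B$ we have
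$\E[\beps^\top B\bmu]=\rho\tr B$ and, by \eqref{eq:quad},
$\var(\beps^\top B\bmu)=(1+\rho^2)\tr B^2$. With each $f_j$ evaluated at $\hS$, it
follows that
\begin{align}
\E[Q\mid\bX]&=\alpha_0^\top f_0\beta_0+\frac\rho n\tr(\hS f_3),\label{eq:mean2}\\
n\var(Q\mid\bX)&=\beta_0^\top\hS f_1^2\beta_0+\alpha_0^\top\hS f_2^2\alpha_0
+2\rho\,\alpha_0^\top\hS f_1f_2\beta_0+\frac{1+\rho^2}{n}\tr(\hS^2f_3^2).
\label{eq:var2}
\end{align}
Note that $\av{f_0}=g_0-hg_1$ and $c\av{xf_3}=kg_2$. By
Lemma~\ref{lem:key}(a,b), the right side of \eqref{eq:mean2} has the mean stated
in \eqref{eq:Q} and variance $O(n^{-1})$, while the right side of \eqref{eq:var2}
has bounded mean. This proves \eqref{eq:Q} for two splits. \qed

\section{Proof of Theorem \ref{thm:var}}\label{app:var}

Since $\kappa=0$, \eqref{eq:L} gives
$\E\Omega=(1+L_1)(1+L_2)+(\rho+L_{12})^2+O(n^{-1/2})$. By \eqref{eq:total}, it
remains to check that $n\var(Q)=W+O(n^{-1/4})$.

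\subsection{Limiting Variance for Three Splits}

By \eqref{eq:C} and Lemma~\ref{lem:key}(b,c), in operator norm,
\[
C_1=\gamma_1I+\sigma(r_1)\alpha_0\alpha_0^\top+O(n^{-1/4}),\qquad
C_2=\gamma_2I+\sigma(r_2)\beta_0\beta_0^\top+O(n^{-1/4}).
\]
So $n^{-1}\tr(C_1C_2)=c\gamma_1\gamma_2+O(n^{-1/4})$. Also $w_1=(km_2-s)\beta_0$
and $w_2=(km_1-t)\alpha_0$, up to errors of norm $O(n^{-3/4})$. Substituting into
\eqref{eq:var3} gives \eqref{eq:W3}.

\subsection{Limiting Variance for Two Splits}

The trace term in \eqref{eq:mean2} has standard deviation $O(n^{-3/4})$ by
Lemma~\ref{lem:key}(a). Hence Lemma~\ref{lem:key}(c) gives
$n\var(\E[Q\mid\bX])=(uv+\varrho^2)\sigma(f_0)+O(n^{-1/4})$. By
Lemma~\ref{lem:key}(a,b), the mean of \eqref{eq:var2} equals the other two terms of
\eqref{eq:W2}, up to $O(n^{-3/4})$. Adding the two contributions gives
\eqref{eq:W2}.

For either way of splitting, the last assertion of the theorem follows because
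$F$ is weakly continuous in $c$ and all integrands are bounded and continuous.
\qed

\section{Proof of Lemma \ref{lem:key}}\label{app:lemma}

We first treat $f(x)=1/(x+z)$, uniformly for $z$ in a compact subset of
$\{\re z>0\}$. Let
\[
G=\av{(x+z)^{-1}},\qquad q=cG,\qquad b=1/(1+q).
\]
The one fact we quote is the Marchenko--Pastur equation $czG^2+(z+1-c)G=1$
\cite[Section~3.3.1]{book}. It can be written in either of the forms
\begin{equation}\label{eq:mp}
(z+b)G=1,\qquad b=1-c+zq .
\end{equation}
Define
\[
R=(\hS+zI)^{-1},\qquad R_i=(\hS-X_iX_i^\top/n+zI)^{-1},\qquad
\tau=\tfrac1n\tr R,\qquad T=w^\top(R-GI)\tw,
\]
\[
\ell_i=X_i^\top R_iX_i/n,\qquad b_i=1/(1+\ell_i),\qquad
H_i=(w^\top X_i)(X_i^\top R_i\tw).
\]
Write $R'=R_1$, and define $\tau',T'$ with $R'$ in place of $R$. All these
resolvents are symmetric and have norm at most $1/\re z$. The numbers
$q,\tau,\tau',\ell_i$ have nonnegative real part, and on that half-plane the map
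$y\mapsto1/(1+y)$ is bounded by $1$ and $1$-Lipschitz. The Sherman--Morrison
formula gives $RX_i=b_iR_iX_i$ and
\begin{equation}\label{eq:sm}
I-zR=\hS R=\frac1n\sum_ib_iX_iX_i^\top R_i,\qquad
R-R'=-\frac{b_1}{n}R'X_1X_1^\top R'.
\end{equation}
For a fixed vector $y$ we have $\E|y^\top X_1|^8\le C\|y\|^8$, since in the
expanded power only terms in which every index is repeated have nonzero mean.
Hence $\E'|H_1|^4\le C$, and $\tau-\tau'$ and $T-T'$ are $O(1/n)$ in $L^4$.

\paragraph{Step 1: the denominator.}
Let $\eta=b_1-1/(1+\tau')$. We claim that
\begin{equation}\label{eq:eta}
\Lt\eta\le Cn^{-1/2},\qquad |\E'[\eta H]|\le Cn^{-3/4}
\quad\text{for $H=1$ and for $H=H_1$}.
\end{equation}
Put $\delta=\ell_1-\tau'$, so that $\E'\delta=0$. Formula \eqref{eq:quad} with
$B=R'/n$ gives $\E'|\delta|^2\le C/n$. It also gives $|\E'[\delta H_1]|\le C/n$,
since $H_1$ is the quadratic form of a rank-one matrix of bounded norm. As
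$|\eta|\le|\delta|$, the first claim follows. Next,
\[
\eta+\frac{\delta}{(1+\tau')^2}=\frac{b_1\delta^2}{(1+\tau')^2}.
\]
In modulus the left side is at most $2|\delta|$ and the right side is at most
$|\delta|^2$, so both are at most $2|\delta|^{3/2}$. H\"older's inequality now
gives the second claim:
\[
|\E'[\eta H]|\le|\E'[\delta H]|+2(\E'|\delta|^2)^{3/4}(\E'|H|^4)^{1/4}
\le Cn^{-3/4}.
\]

\paragraph{Step 2: the trace.}
Let $\Delta=\tau-q$. Take traces in the first identity of \eqref{eq:sm} and use
$b_i\ell_i=1-b_i$. With \eqref{eq:mp}, this gives
$n^{-1}\sum_ib_i=1-c+z\tau=b+z\Delta$. Therefore
\[
\Big(\frac zb+\frac1{1+\tau}\Big)\Delta=\frac1n\sum_i\psi_i,\qquad
\psi_i=\frac1b\Big(b_i-\frac1{1+\tau}\Big).
\]
The factor multiplying $\Delta$ has real part at least $\re z$, because
$z/b=z+c\av{z/(x+z)}$ and $\re\{z/(x+z)\}\ge0$ for $x\ge0$. Since $1/b$ is
bounded and $\Lt{b\psi_1-\eta}=O(1/n)$, \eqref{eq:eta} gives
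$\Lt{\psi_1}=O(n^{-1/2})$ and $\Lt{\E'\psi_1}=O(n^{-3/4})$. Apply \eqref{eq:loo}
to the $\psi_i$, with $\Phi=\overline\Delta$ and $\Phi'=\overline{\tau'-q}$, and
take real parts:
\[
(\re z)\Lt\Delta^2\le Cn^{-3/2}+Cn^{-3/4}\big(\Lt\Delta+n^{-1}\big).
\]
Thus $\Lt{\tau-q}=O(n^{-3/4})$, and the same holds for $\tau'$. So we may replace
$1/(1+\tau')$ by $b$ in Step~1:
\begin{equation}\label{eq:b}
\Lt{b_1-b}=O(n^{-1/2}),\qquad \Lt{\E'[(b_1-b)H_1]}=O(n^{-3/4}).
\end{equation}

\paragraph{Step 3: the rate for bilinear forms.}
By \eqref{eq:sm}, $n^{-1}\sum_ib_iH_i=w^\top(I-zR)\tw$. Together with $(z+b)G=1$,
this says that
\[
T=\frac Gn\sum_i\chi_i,\qquad \chi_i=b\,w^\top R\tw-b_iH_i .
\]
Since $\E'H_1=w^\top R'\tw$, we can write
\begin{equation}\label{eq:chi}
\chi_1=-b(H_1-\E'H_1)-(b_1-b)H_1+b(T-T').
\end{equation}
So $\chi_1$ is bounded in $L^4$, and $\Lt{\E'\chi_1}=O(n^{-3/4})$ by \eqref{eq:b}.
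In particular, $\E T=G\,\E\chi_1=O(n^{-3/4})$. Identity \eqref{eq:loo} with
$\Phi=\overline T$ and $\Phi'=\overline{T'}$ gives
\[
\Lt T^2\le Cn^{-1}+Cn^{-3/4}\big(\Lt T+n^{-1}\big).
\]
Thus $T$ and $T'$ are $O(n^{-1/2})$ in $L^2$.

\paragraph{Step 4: the covariance.}
Let $\kappa=0$. Take a second point $\zeta$ with $|z-\zeta|$ bounded below, and
use subscripts to show dependence on $z$ or $\zeta$. The variables $\chi_1$ and
$H_1$ still refer to $z$. By \eqref{eq:sm},
\[
T_\zeta-T'_\zeta=-b_{1,\zeta}D/n,\qquad
D=(w^\top R'_\zeta X_1)(X_1^\top R'_\zeta\tw),
\]
and $D$ is bounded in $L^4$. Apply \eqref{eq:loo} with $\Phi=T_\zeta$ and
$\Phi'=T'_\zeta$. Its last term is $O(n^{-1/2}n^{-3/4})$, so
\[
n\,\E[T_zT_\zeta]=-G_z\E[b_{1,\zeta}D\chi_1]+O(n^{-1/4})
=G_zb_zb_\zeta\,\E[D(H_1-\E'H_1)]+O(n^{-1/4}).
\]
In the second equality we replaced $b_{1,\zeta}$ by $b_\zeta$ and dropped the last
two terms of \eqref{eq:chi}. Each change costs $O(n^{-1/2})$, by \eqref{eq:b} and
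H\"older's inequality with exponents $(2,4,4)$. By \eqref{eq:quad},
\[
\E'[D(H_1-\E'H_1)]=(w^\top R'_\zeta w)(\tw^\top R'_zR'_\zeta\tw)
+(w^\top R'_\zeta\tw)(\tw^\top R'_zR'_\zeta w).
\]
Now $R'_zR'_\zeta=(R'_z-R'_\zeta)/(\zeta-z)$. In each of these four bounded
factors, Step~3 therefore lets us replace $R'_\zeta$ by $G_\zeta I$ and
$R'_zR'_\zeta$ by $MI$, with an error $O(n^{-1/2})$ in $L^2$, where
\[
M=\frac{G_z-G_\zeta}{\zeta-z}=\av{\frac1{(x+z)(x+\zeta)}}.
\]
Finally, subtract $1/G_z=z+b_z$ from $1/G_\zeta=\zeta+b_\zeta$ and use
$b_\zeta-b_z=c\,b_zb_\zeta(G_z-G_\zeta)$. This gives
$c\,G_zG_\zeta b_zb_\zeta M=M-G_zG_\zeta$. We conclude that
\begin{equation}\label{eq:kernel}
n\,\E[T_zT_\zeta]=\frac{\|w\|^2\|\tw\|^2+(w^\top\tw)^2}{c}\,
\cov_{x\sim F}\Big(\frac1{x+z},\frac1{x+\zeta}\Big)+O(n^{-1/4}).
\end{equation}

\paragraph{Step 5: general $f$.}
Fix two disjoint circles in $\{\re z>0\}$, each enclosing $\lambda_1$ and
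$\lambda_2$. On either circle, Cauchy's formula gives, for all $x\ge0$,
\[
\frac1{(x+\lambda_j)^{i}}=\frac{(-1)^{i-1}}{2\pi\sqrt{-1}}
\oint\frac{dz}{(z-\lambda_j)^{i}\,(x+z)} .
\]
So $f(x)=f(\infty)+\int(x+z)^{-1}\nu(dz)$ for a complex measure $\nu$ on that
circle, with uniformly bounded total variation. Consequently,
\[
\frac1p\tr f(\hS)-\av f=\frac1c\int\Delta_z\,\nu(dz),\qquad
w^\top f(\hS)\tw-\av f w^\top\tw=\int T_z\,\nu(dz).
\]
Parts (a) and (b) follow from Steps~2 and~3 by Minkowski's inequality. For (c),
write the second quantity once on each circle, multiply the two representations,
and integrate \eqref{eq:kernel}. This gives the stated formula for $n$ times its
second moment. By (b), $n$ times its squared mean is $O(n^{-1/2})$, so the same
formula holds for $n$ times the variance. \qed

\end{document}
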